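# Expected utility with mismatched graphs: tight bounds for monotone circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacchus and Grove observed that expected utility is almost free to compute when every term of an additive utility fits inside a node of the join tree of a Bayesian network. They asked how the cost changes when the two structures differ. We determine the worst case for monotone circuits, that is, for computations that add and multiply but do not subtract or divide.

Consider $n$ binary variables, a network of treewidth $w\ge1$, and $m\le n$ utility terms of bounded size. For $n\ge48w$, the worst-case number of operations is

$$\Theta\Big(\min\big\{\,2^w mn,\ \ 4^w\big(n+m\,\alpha(n/2^w)\big)\big\}\Big),$$

where $\alpha$ is the inverse Ackermann function. Ordinary inference takes $O(2^wn)$ operations. So in this model a mismatch can double the treewidth exponent, and it can force superlinear cost even on a Markov chain. The lower bound needs only a utility graph that is a matching. For unrestricted algorithms that are near-linear in $n$, we show that a treewidth exponent below $3/2$ would give an exponential speedup for Max-3-SAT.

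## 1 Introduction

A graphical decision model contains two graphs. One describes which variables influence each other, and the other describes which variables interact in the agent's preferences. They come from different kinds of judgment, and there is little reason to expect them to agree.

Bacchus and Grove [BG95] gave the second graph its semantics. They proved that conditional additive independence has a perfect undirected map, and that the utility is a sum of terms over the cliques of this map. In their Section 3.1 they turn to computation. If each term lies inside a node of the probabilistic join tree, then one propagation yields the expected utility. Otherwise they suggest adding edges until this containment holds. They leave open a precise analysis of how the cost depends on the similarity of the two structures.

Adding edges is also the basis of [DDP88, JJD94, Dec96]. Its cost is exponential in the treewidth of the combined graph, which can be linear in the number of variables even for a path combined with a matching. One can instead run a separate propagation for each term. With $n$ binary variables, $n$ terms of bounded size, and a network of treewidth $w$, this takes $O(2^wn^2)$ operations. How close can we come to the $O(2^wn)$ that containment provides?

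We answer this question, up to a constant factor, for monotone arithmetic circuits. This model includes variable elimination, conditioning, and division-free join tree propagation, with arbitrary sharing of intermediate results. For $n$ terms of bounded size and $n\ge\max(2^w,48w)$, the worst-case cost is

$$\Theta\big(4^w\,n\,\alpha(n/2^w)\big).$$

Thus near-linear dependence on $n$ requires no similarity at all. But the table size $2^w$ must be squared, and the inverse Ackermann factor cannot be removed. We also show that, for a pairwise utility whose graph has matching number $\nu\le2^w$, the worst network multiplies the cost by $\Theta(\nu)$, however many edges the utility graph has.

Three lines of earlier work are close to ours. The first concerns queries that do not fit in a join tree node. Kanagal and Deshpande [KD09] accelerate these by storing shortcut potentials, and Ciaperoni et al. [CAGM21] study which shortcuts to store. Our upper bound combines shortcuts with the tree product structure of Alon and Schieber [AS87]; a similar approach to shortest paths appears in [CZ00]. A direct application of [AS87] would spend $O(8^wn)$ operations on preprocessing, which we reduce to $O(4^wn)$.

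Second, Chazelle and Rosenberg [CR91] proved an inverse Ackermann lower bound for computing a batch of interval sums in a semigroup. Their model charges one unit for combining two elements. It says nothing about algorithms that take a table apart and handle its entries differently.

Third, Komarath, Pandey and Rahul [KPR20] proved that treewidth determines the monotone complexity of the homomorphism polynomial of a fixed graph. They use the parse tree method of Jerrum and Snir [JS82], as we do. In our problem no single term is difficult, since each costs only $O(2^wn)$. The issue is how much work different terms can share.

Our main contribution is a bound on this sharing (Lemma 3.6). It converts semigroup lower bounds for intervals into lower bounds on scalar multiplications, multiplied by a factor of order $8^w$. This gives the doubled exponent and the inverse Ackermann factor in the same instance.

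Section 2 fixes the model and states the known results that we use. Section 3 contains the new results, and Section 4 discusses what remains open.

## 2 Preliminaries

**Notation:** All variables are binary. We write $[p]=\{1,\dots,p\}$ and $[i,j]=\{i,\dots,j\}$. The *treewidth* of a Bayesian network is that of its moral graph. Thus a network of treewidth $w$ has a join tree (tree decomposition) whose nodes, or *bags*, contain at most $w+1$ variables. The inverse Ackermann function $\alpha$ is normalized so that $\alpha(y)\ge1$ for all $y>0$. It is nondecreasing and unbounded, and for $y\ge1$ it satisfies $\alpha(y^2)=O(\alpha(y))$ and $\alpha(y)=O(\sqrt y)$.

We study the evaluation of a single action, whose consequences are described by a Bayesian network.

**Definition 2.1:** A *structure* is a directed acyclic graph on a set $V$ of variables, together with subsets $Z_1,\dots,Z_m\subseteq V$ called *scopes*. Given conditional probability tables $\theta$ for the graph and a utility $u=\sum_i f_i(Z_i)$, the expected utility is

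$$EU(\theta,f)=\sum_{i=1}^m\ \sum_{\zeta\in\{0,1\}^{Z_i}} f_i(\zeta)\,P_\theta(Z_i=\zeta).\qquad ∎$$

In [BG95] the scopes are the maximal cliques of the utility graph.

**Example 2.2:** Let a Markov chain $s_1\to\dots\to s_n$ record whether a machine is working on each of $n$ days. Its owner holds contracts, each of which pays an amount depending on the machine's state on two specified days. If no day occurs in two contracts, the utility graph is a matching. Both graphs have treewidth one, but containment fails as soon as one contract names nonconsecutive days. ∎

**Definition 2.3:** A *monotone circuit* is an acyclic circuit whose inputs are indeterminates or nonnegative constants, and whose other gates add or multiply two earlier values. Its *size* is the number of sum and product gates.

The *cost* of a structure is the least size of a monotone circuit that takes all entries of $\theta$ and $f$ as inputs and returns $EU(\theta,f)$ whenever these entries are positive and the probability tables are normalized. We write $C_r(n,w,m)$ for the greatest cost of a structure with at most $n$ variables, network treewidth at most $w$, and at most $m$ scopes, each of size at most $r$. ∎

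A circuit receives both a probability and its complement as inputs. It may exploit the fact that they sum to one, for instance by discarding irrelevant descendants. It may also depend arbitrarily on the structure.

We use three known results. The first is reverse differentiation, which uses only sums and products and therefore preserves monotonicity.

**Proposition 2.4** [BS83]**:** *If a polynomial has a monotone circuit of size $S$, then all its first partial derivatives can be computed together by a monotone circuit of size $O(S)$.*

**Proposition 2.5** [AS87]**:** *Label the nodes of a $p$-node tree by elements of a semigroup, not necessarily commutative. With $O(p)$ semigroup operations one can precompute elements such that the product along any path is a product of $O(\alpha(p))$ given or precomputed elements.*

**Definition 2.6:** Let $Q$ be a family of intervals in $[p]$. A *scheme* for $Q$ is a family $\mathcal F$ of subsets of $[p]$, each of size at least two, such that:

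- every interval of $Q$ with at least two elements belongs to $\mathcal F$;
- every member of $\mathcal F$ is the disjoint union of two sets, each a singleton or a member of $\mathcal F$.

Let $T(Q)$ be the least cardinality of a scheme for $Q$. ∎

A scheme computes all the interval sums of $Q$, in any commutative semigroup, with one addition per member. The lower bound of Chazelle and Rosenberg for such computations therefore gives the following.

**Proposition 2.7** [CR91]**:** *For all large $p$ there is a family $Q$ of at most $p$ intervals in $[p]$ with $T(Q)=\Omega(p\,\alpha(p))$.*

## 3 The Cost of Dissimilarity

Our main result is the following.

**Theorem 3.1:** *Fix $r\ge2$. For all $w\ge1$, $n\ge48w$ and $1\le m\le n$,*

$$C_r(n,w,m)=\Theta\Big(\min\big\{\,2^w mn,\ \ 4^w\big(n+m\,\alpha(n/2^w)\big)\big\}\Big),$$

*with constants depending only on $r$. The lower bound is attained by structures whose scopes are disjoint pairs and whose networks have a path as a join tree of width at most $w$. For $w=1$ the network is a Markov chain.*

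We prove the upper bound first, since it shows which computations the lower bound has to account for.

### 3.1 The upper bound

**Proposition 3.2:** *For fixed $r$ and all $n,w,m\ge1$, the quantity $C_r(n,w,m)$ is both $O(2^wmn)$ and $O\big(4^w(n+m\,\alpha(n/2^w))\big)$.*

**Proof:** Put $D=2^{w+1}$. Take a rooted join tree of width at most $w$ with $O(n)$ nodes and at most two children per node. Assign each probability table to a bag containing its variables, and let $\psi_t$ be the product of the tables assigned to node $t$. Forming these products takes $O(nD)$ operations. Also choose for each variable a *home* node whose bag contains it.

There are $O(m)$ probabilities $P(Z=\zeta)$ to compute. For each, ordinary propagation defines a vector indexed by the assignments to bag $t$:

$$\mu_t^\zeta=\chi_t^\zeta\cdot\psi_t\cdot\prod_{c\text{ child of }t}\uparrow\!\mu_c^\zeta. \tag{1}$$

Here products are pointwise, and $\uparrow$ sums out the variables absent from the parent's bag. The factor $\chi_t^\zeta$ indicates agreement with $\zeta$ on the variables of $Z$ whose home is $t$. The entries of the root vector sum to $P(Z=\zeta)$. One application of (1) costs $O(D)$, which proves the first bound.

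For the second bound, compute once the vectors $\mu_t$ for empty evidence. If $c$ has parent $t$ and sibling $c'$, define the linear map

$$M_c(v)=\psi_t\cdot\uparrow\! v\cdot\uparrow\!\mu_{c'},$$

omitting the last factor if there is no sibling. Applying $M_c$ costs $O(D)$. We pad all vectors with zeros to length $D$.

Given a scope $Z$, mark the root, the homes of the variables of $Z$, and the lowest common ancestors of these homes. At most $2r$ nodes are marked. If the subtree of $t$ contains none of these homes, then $\mu_t^\zeta=\mu_t$. If it contains one and $t$ is unmarked, then exactly one child $c$ has such a home in its subtree, and $\mu_t^\zeta=M_c(\mu_c^\zeta)$. So $P(Z=\zeta)$ requires $O(r)$ applications of (1) and $O(r)$ *transports*, each of which applies the maps along an upward path to one vector.

Call a node a *landmark* if its depth is a multiple of $D$ and it has a descendant $D$ levels below it. Each landmark begins a downward path of $D$ nodes, and these paths are disjoint. Hence there are $O(n/D)$ landmarks. The ancestor $D$ levels above a nonroot landmark is again a landmark, so the landmarks, if there are any, form a tree.

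For each nonroot landmark, compute the $D\times D$ matrix of the transport to its parent landmark. Sending $D$ unit vectors through $D$ steps does this in $O(D^3)$ operations. Then apply Proposition 2.5 to the landmark tree, using $O(n/D)$ matrix products. All this preprocessing costs $O(nD^2)$.

Any upward path consists of at most $3D$ single steps and one path in the landmark tree. The single steps cost $O(D^2)$ in total. The landmark path costs $O(\alpha(n/2^w))$ matrix-vector products, each of cost $O(D^2)$. Summing over the $O(m)$ transports gives the second bound. ∎

### 3.2 From utilities to intervals

For the lower bound, fix $w\ge1$ and put

$$k=w-1,\qquad h=\max(k-1,0),\qquad N=2^h.$$

Thus $2^w/4\le N\le2^w$.

**Definition 3.3:** The network $B_\ell$ has *positions* $1,\dots,\ell$. Position $t$ has a variable $s_t$ and a *window* $X_t=(x_t,\dots,x_{t+k-1})$, which is empty if $k=0$. The variables $x_i$ have no parents. The parents of $s_t$ are the variables of $X_t$ and, if $t>1$, the variable $s_{t-1}$. ∎

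This network has at most $2\ell+w$ variables. The bags $\{s_{t-1},s_t\}\cup X_t$ form a path decomposition of width $w$. Consecutive windows $X_t$ and $X_{t+1}$ share the $h$ variables $x_{t+1},\dots,x_{t+h}$.

Introduce an indeterminate $\phi_t(\xi)$ for every position $t$ and every $\xi\in\{0,1\}^k$. For an interval $e$ of positions, define

$$\Phi_e=\sum_x\ \prod_{t\in e}\phi_t(x|_{X_t}),$$

where $x$ ranges over assignments to $\bigcup_{t\in e}X_t$. We say that a circuit *generates* a family $\mathcal E$ of intervals if, for each $e\in\mathcal E$, it has an output with exactly the same monomials as $\Phi_e$. The coefficients may differ.

The next lemma removes the normalization constraints from the problem.

**Lemma 3.4:** *Let $\mathcal E$ be a family of intervals $[i,j]\subseteq[\ell]$ with $i<j$. If $B_\ell$ with the scopes $\{s_i,s_j\}$, $[i,j]\in\mathcal E$, has cost $S$, then a monotone circuit of size $O(S)$ generates $\mathcal E$.*

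**Proof:** Differentiate an optimal circuit with respect to the entry $f_e(1,1)$ of each term, and set all utility entries to one. By Proposition 2.4, this gives a monotone circuit of size $O(S)$ that computes every $P_\theta(s_i=s_j=1)$, for all positive normalized $\theta$.

Let the $x_i$ be fair coins, and substitute

$$P(s_t=1\mid s_{t-1},X_t=\xi)=\begin{cases}\varepsilon\,\phi_t(\xi)&\text{if }s_{t-1}=1,\\ \varepsilon^{\ell}\phi_t(\xi)&\text{if }s_{t-1}=0,\end{cases}$$

with the convention $s_0=0$. The complementary entries are one minus these. The tables are positive and normalized for positive $\phi$ and small $\varepsilon>0$. Hence the outputs are correct as polynomials in $\varepsilon$ and $\phi$.

Consider sequences $s$ with $s_i=s_j=1$. A sequence with two or more blocks of ones has probability $O(\varepsilon^{2\ell})$. A sequence with one block, of length $a$, has probability of order $\varepsilon^{\ell+a-1}$. The unique sequence of lowest order therefore has its ones exactly on $e=[i,j]$. Averaging over $x$ gives

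$$P(s_i=s_j=1)=\varepsilon^{\ell+j-i}\big(c_e\Phi_e+O(\varepsilon)\big)$$

for a constant $c_e>0$.

Now replace the value of each nonzero gate by its lowest nonzero coefficient in $\varepsilon$. At an input this is a positive constant or some $\phi_t(\xi)$. At a product gate it is the product of the children's lowest coefficients. At a sum gate it is one of the children's lowest coefficients or their sum. No cancellation occurs, since by induction all these polynomials in $\phi$ have nonnegative coefficients. We obtain a monotone circuit, with no more gates, whose outputs are the $c_e\Phi_e$. ∎

### 3.3 The lower bound

We now turn a family of intervals in $[p]$ into a larger family, by stretching the points and copying the intervals.

**Definition 3.5:** Let $Q$ be a family of $q$ intervals in $[p]$, and let $L,R\ge1$ be integers. Arrange $p$ *cells*, each of $L$ consecutive positions, from left to right. For every $[a,b]\in Q$ and $\kappa\in[R]$, insert a new position in the gap before cell $a$ and another in the gap after cell $b$. The interval with these two endpoints is *copy $\kappa$* of $[a,b]$. The family of all $qR$ copies is $Q^{L,R}$. ∎

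There are $\ell=pL+2qR$ positions in total, and no position is an endpoint of two copies. The corresponding utility graph is therefore a matching.

**Lemma 3.6:** *If $2h\le L\le N$, then every monotone circuit generating $Q^{L,R}$ has at least*

$$\tfrac13\,N L\min(R,N)\,\big(T(Q)-q\big)$$

*product gates.*

The proof extracts a scheme for $Q$ from the circuit by three random choices. It helps to keep the case $L=R=N$ in mind. A gate in a product of two dense matrices fixes three windows, and so agrees with a random assignment with probability $N^{-3}$. A gate in a single propagation step fixes only one window. But it serves only one of the $N$ copies, and it covers only one of the $N$ positions of a cell. We show that every gate loses three such factors in one way or another.

**Proof:** Simplify the circuit so that no gate computes zero and every gate has a directed path to an output. Say that a gate $g$ *feeds* the interval $e$ if it has a path to the output for $e$.

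*The positions of a gate.* Suppose $g$ feeds $e$. Follow a path to that output, and at each product gate choose a monomial of the other child. Let $M$ be the product of the chosen monomials. Since nothing cancels, $M$ times any monomial of $g$ is a monomial of $\Phi_e$.

Each monomial of $\Phi_e$ has exactly one factor for each position of $e$. It follows that all monomials of $g$ have one factor for each position in the same set $I(g)\subseteq e$. If $g=g_1\times g_2$, then $e$ is partitioned into three *parts*, possibly empty:

$$I_1=I(g_1),\qquad I_2=I(g_2),\qquad I_3=e\setminus I(g).$$

*Agreement with an assignment.* Let $x$ be an assignment to all the window variables. Say that $g$ *agrees* with $x$ if $\prod_{t\in I(g)}\phi_t(x|_{X_t})$ is a monomial of $g$. Let $\pi(g)$ be the probability of this for uniformly random $x$.

Suppose that $g=g_1\times g_2$ feeds $e$, and that a variable $x_i$ occurs in windows from two different parts. For all monomials $M_1$ of $g_1$ and $M_2$ of $g_2$, the product $M_1M_2M$ is a monomial of $\Phi_e$, so its factors give $x_i$ a common value. Since $M$ is fixed and $M_1,M_2$ can be chosen independently, this value is the same for all monomials of $g$.

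Divide $e$ into *runs*, which are maximal subintervals lying in a single part. A run is *inner* if it contains neither endpoint of $e$. Suppose there are at least two runs, and let $c_1<\dots<c_d$ be the right ends of all runs but the last. For each $a$, the variables $x_{c_a+1},\dots,x_{c_a+h}$ have fixed values in the sense just described. These variables number $h+\sum_{a<d}\min(h,c_{a+1}-c_a)$ in total. The differences $c_{a+1}-c_a$ are the lengths of the inner runs, so

$$\pi(g)\le \frac1N\prod_{\text{inner runs }A}2^{-\min(h,|A|)}. \tag{2}$$

If a set $J$ is a union of inner runs, then those runs contribute at most $2^{-\min(h,|J|)}$ to this product.

*The random choices.* Choose, independently and uniformly, an assignment $x$, a copy number $\kappa\in[R]$, and an offset $\rho\in[L]$. Let the *grid* $\Gamma$ consist of the $\rho$th position of every cell. Distinct grid points are at least $L$ apart.

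A fixed set $J$ meets $\Gamma$ with probability at most $\min(1,|J|/L)$. Consequently

$$2^{-\min(h,|J|)}\,\Pr[J\cap\Gamma\ne\emptyset]\le\frac1L. \tag{3}$$

For $|J|\ge h$ this follows from $L\le2^h$, and for $|J|<h$ it follows from $|J|\le2^{|J|}$.

Call a product gate $g$ *active through $e$* if $g$ feeds $e$, the copy number of $e$ is $\kappa$, the gate agrees with $x$, and all three parts of $e$ meet $\Gamma$. Call $g$ *active* if it is active through some interval.

*Many gates are active.* Fix $x,\kappa,\rho$. For each of the $q$ intervals $e$ with copy number $\kappa$, trace the monomial given by $x$ down from the output. At a sum gate follow one child containing the monomial, and at a product gate follow both children. Every gate in the resulting parse tree agrees with $x$.

Let the *projection* of a gate $g$ be the set of cells whose grid point lies in $I(g)$. The output for a copy of $[a,b]$ has projection $[a,b]$. Let $\mathcal F$ consist of all projections of size at least two that occur in these $q$ trees.

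For $F\in\mathcal F$, take a lowest gate with projection $F$ in one of the trees. It is neither an input nor a sum gate. So it is a product gate whose children have nonempty projections partitioning $F$. This shows that $\mathcal F$ is a scheme for $Q$. If moreover $F\notin Q$, then $F$ is smaller than the projection of the root. In that case $I_3$ also meets $\Gamma$, and the gate is active. Different sets $F$ give different gates, so at least $T(Q)-q$ gates are active.

*Each gate is rarely active.* Fix a product gate $g$ with $I_1$ and $I_2$ nonempty; no other gate can be active. We divide the intervals that it feeds into two classes.

First consider intervals with an endpoint in $I(g)$. Such an endpoint must be the least or greatest element of $I(g)$. All endpoints are distinct, so there are at most two such intervals. Let $e$ be one of them. We may assume that its three parts are nonempty. One part, say $J$, contains neither endpoint of $e$ and is therefore a union of inner runs. By independence, (2) and (3),

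$$\Pr[g\text{ is active through }e]\le\frac1R\,\pi(g)\Pr[J\cap\Gamma\neq\emptyset]\le\frac1{RNL}.$$

Now consider, all together, the intervals with no endpoint in $I(g)$. We may assume that $g$ is active through one of them, say $e$, for some outcome of the random choices. Let $H$ be the smallest interval containing $I(g)$. Then $H$ is a union of inner runs of $e$. It contains two grid points for that outcome, so $|H|>L\ge2h$.

Let $J$ be the smaller of $I_1$ and $I_2$. Both $J$ and $H\setminus J$ are unions of inner runs, and $|H\setminus J|\ge|H|/2\ge h$. Thus (2) gives

$$\pi(g)\le N^{-2}\,2^{-\min(h,|J|)}.$$

To be active through any interval, $g$ must agree with $x$ and $J$ must meet $\Gamma$. Neither event depends on the interval. By (3), their joint probability is at most $1/(N^2L)$.

Combining the two classes,

$$\Pr[g\text{ is active}]\le\frac2{RNL}+\frac1{N^2L}\le\frac3{NL\min(R,N)}.$$

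The expected number of active gates is at least $T(Q)-q$, and the lemma follows. ∎

**Proof of Theorem 3.1:** The upper bound is Proposition 3.2. For the lower bound we apply Lemmas 3.4 and 3.6 to two families. In both, $\ell\le n/3$, so $B_\ell$ has at most $n$ variables. Note that $N=2^h\ge2h$.

For the first family let $Q=\{[1,p]\}$, with

$$L=\min(N,\lfloor n/24\rfloor),\qquad p=\lfloor n/(6L)\rfloor,\qquad R=\min(m,\lfloor n/12\rfloor).$$

Since $n\ge48w$, we have $2h\le L\le N$. There are $R\le m$ scopes and $pL+2R\le n/3$ positions. Also $R\ge m/24$ and $p\ge4$, so that $T(Q)-1=p-2\ge n/(24L)$. The cost is therefore

$$\Omega\big(nN\min(m,N)\big). \tag{4}$$

This proves the theorem when $m\le N$.

Suppose now that $m>N$. For the second family put $L=R=N$ and $p=\lfloor m/(9N)\rfloor$. If $p$ exceeds a suitable absolute constant, Proposition 2.7 supplies a family $Q$ with $q\le p$ and $T(Q)-q=\Omega(p\,\alpha(p))$. There are at most $pN\le m$ scopes and at most $3pN\le n/3$ positions. The cost is

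$$\Omega\big(N^3p\,\alpha(p)\big)=\Omega\big(N^2m\,\alpha(m/N)\big).$$

If $p$ does not exceed that constant, then $\alpha(m/N)=O(1)$, and the last bound follows from (4). Taking the harder of the two structures gives

$$C_r(n,w,m)=\Omega\big(N^2(n+m\,\alpha(m/N))\big).$$

It remains to replace $\alpha(m/N)$ by $\alpha(n/N)$, which is at least $\alpha(n/2^w)$. If $m/N\ge\sqrt{n/N}$, then $\alpha(n/N)=O(\alpha(m/N))$. Otherwise $m\,\alpha(n/N)\le N\sqrt{n/N}\cdot O(\sqrt{n/N})=O(n)$. Either way the replacement changes the bound by at most a constant factor. ∎

**Remark 3.7:** The lower bound also holds for monotone circuits that are only required to be accurate within some finite factor $\Lambda$, independent of the table entries. For fixed $\theta$, the output is then a polynomial in $f$ with nonnegative coefficients that lies within a factor $\Lambda$ of a linear form. It must itself be a linear form, with coefficients accurate within $\Lambda$.

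The proof of Lemma 3.4 now yields polynomials within a factor $\Lambda$ of $c_e\Phi_e$ for all positive $\phi$. Substituting powers of a parameter that tends to infinity shows that each has the same Newton polytope as $\Phi_e$. Since $\Phi_e$ is multilinear, every integer point of this polytope is a vertex. The monomials are therefore the same, and Lemma 3.6 applies. ∎

We can also fix the utility graph and ask for the worst network.

**Corollary 3.8:** *Let $w\ge1$, and let $G$ be a graph on $n\ge48w$ variables whose largest matching has $\nu$ edges, where $1\le\nu\le2^w$. Take the edges of $G$ as scopes. The greatest cost over all networks of treewidth at most $w$ on these variables is $\Theta(2^wn\nu)$.*

**Proof:** For the lower bound, use the structure that gives (4), with $m=\nu$. Name its variables so that its scopes are edges of a matching in $G$, and make any remaining variables isolated fair coins. A circuit that is correct for all positive utility entries is correct for all real ones, so we may set the other utility tables to zero.

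For the upper bound, $G$ has a vertex cover of size at most $2\nu$. Fix a variable $v$ in the cover and a value $\xi$. All the probabilities $P(v=\xi,v'=\xi')$ can be computed together in $O(2^wn)$ operations. To do so, attach an evidence indicator to each value of each variable in (1), and differentiate with respect to these indicators, as in [Dar03]. Repeating this over the cover gives the marginals of all the edges, of which there are at most $2\nu n$. ∎

### 3.4 Unrestricted algorithms

Theorem 3.1 does not cover algorithms that subtract, divide, or branch on numerical values. In particular, the method of [JJD94] uses division. For such algorithms we prove a weaker, conditional bound. Its arrangement of variables around a cycle is adapted from Lincoln, Vassilevska Williams and Williams [LVW18], who also derive hardness from Max-3-SAT.

**Theorem 3.9:** *Suppose an algorithm is given a binary Bayesian network on $n$ variables, a join tree of width $w$, and a nonnegative utility whose scopes are disjoint pairs, with all entries given as $b$-bit fractions. Suppose it estimates the expected utility within a factor of two in time*

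$$n^a\,2^{cw}\,(b+w+\log n)^{O(1)},$$

*for constants $a,c\ge0$ with $a+c<5/2$. Then, for some $\delta>0$, Max-3-SAT on $K$ variables can be solved in time $2^{(1-\delta)K}$ times a polynomial in the input length.*

**Proof:** Add dummy variables so that $K=5\beta$, and put $k=2\beta+1$. Split an assignment into $\sigma\in\{0,1\}^{2\beta}$ and $y=(y_1,\dots,y_{3\beta})$. Let $\mathrm{viol}(\sigma,y)$ be the number of violated clauses, and set

$$W=\sum_{\sigma,y}2^{-(K+3)\,\mathrm{viol}(\sigma,y)}.$$

If the minimum number of violations is $v$, then an estimate of $W$ within a factor of two lies in $2^{-(K+3)v}\cdot[2^{-1},2^{K+1}]$. These ranges are disjoint for different $v$, so the estimate determines $v$.

Place $y_1,\dots,y_{3\beta}$ around a cycle. Any three of them leave a gap of at least $\beta-1$ consecutive variables, and so lie in an arc of $k$ variables. Assign each clause to an arc containing its $y$ variables. Then

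$$W=\sum_{\sigma,y}\ \prod_{t=1}^{3\beta}\gamma_{\sigma,t}(y_{t+1},\dots,y_{t+k}),$$

with indices modulo $3\beta$. Each value of $\gamma_{\sigma,t}$ is a fraction in $(0,1]$ of polynomial length.

We describe the network as a random process with a $k$-bit register, using a new variable whenever a bit is written. The register starts with fair coins $y_1,\dots,y_k$, and the process starts *alive*. It passes through one stage for each $\sigma$. Exactly one stage is selected, uniformly at random: if none has been selected yet and $j$ stages remain, the next is selected with probability $1/j$.

A stage has $2k$ steps. Each step removes the oldest bit of the register and appends a bit. By default it appends the bit just removed, so an unselected stage leaves the register unchanged. In step $t\le3\beta$ of the selected stage, it instead appends a fresh fair coin $y_{k+t}$. A live process then stays alive with probability $\gamma_{\sigma,t}(y_{t+1},\dots,y_{t+k})$. A dead process stays dead. At the end, the register holds a fixed rotation of $(y_{3\beta+1},\dots,y_{3\beta+k})$.

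For each $\xi\in\{0,1\}^k$ add two deterministic leaf variables. The variable $z_\xi$ indicates that the initial register is $\xi$. The variable $z'_\xi$ indicates that the process ends alive with $(y_{3\beta+1},\dots,y_{3\beta+k})=\xi$, which can be read from the final register. Let $u=\sum_\xi z_\xi z'_\xi$. This utility is one when the process survives and its sequence of coins closes up around the cycle, and zero otherwise. Hence

$$EU=2^{-2\beta}\,2^{-(3\beta+k)}\,W.$$

Besides the register, the process remembers only a constant number of bits. Giving each leaf its own bag, we obtain a join tree of width $k+O(1)$. There are $O(k2^k)$ variables, and all tables can be written in time $4^k$ times a polynomial. The total time is thus $2^{\max(2,a+c)k}$ times a polynomial. Since $k=2K/5+1$ and $\max(2,a+c)<5/2$, the theorem follows. ∎

## 4 Conclusions and Future Work

The computational benefit identified by Bacchus and Grove extends, in weakened form, to arbitrary utility graphs with small cliques. For a network of bounded treewidth, the cost remains nearly linear in the size of the model. For monotone circuits, Theorem 3.1 shows exactly what is lost in the worst case, and the whole loss already occurs when the utility graph is a matching.

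The main open question concerns unrestricted algorithms. Theorem 3.9 conditionally excludes near-linear algorithms with table dependence $2^{cw}$ for $c<3/2$, while our construction has $c=2$. We have not closed this gap. The choice of operations can matter: on a Markov chain with invertible transition matrices, prefix products and their inverses give every pairwise marginal in a constant number of operations.

Two extensions within the monotone model also seem worthwhile. Our upper bound holds for any number of terms, but we have not determined the cost for $m$ much larger than $n$, outside the range of Corollary 3.8. And our results concern the worst network of a given treewidth. A combinatorial description of the cost of each individual pair of graphs would give a full measure of their similarity.
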